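# A socially efficient mechanism on the minimum budget whenever one exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest paths give the smallest payments under which a fixed socially efficient (SE) option rule is dominant-strategy incentive compatible (DSIC) and individually rational (IR). The resulting budget can depend on how the rule breaks ties. This study optimizes the option rule as well. For explicitly listed finite sets of types and options, we give a deterministic SE, DSIC and IR mechanism that runs in polynomial time for any number of agents. It attains the minimum budget at every type profile whenever some such mechanism does. In all other cases, its worst excess over the profile-wise minimum is within a factor $K$ of the best possible, where $K$ is the total number of types minus the number of agents. Unless P = NP, this factor is optimal up to an absolute constant among deterministic polynomial-time mechanisms, for every fixed number $n\ge2$ of agents.

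## 1 Introduction

A broker chooses an option for a group of strategic agents and pays or charges each of them. The choice should maximize the social welfare (SE), truthful reporting should be a dominant strategy (DSIC), and no agent should lose by taking part (IR). A mechanism with these three properties is called *justified*. It may need outside funds [10], so the broker wants the justified mechanism with the smallest budget.

Kinoshita, Osogami and Miyaguchi [6, Theorem 4] solved this problem for finite type domains and a fixed option rule. Their mechanism is optimal among all justified mechanisms if the environment is *proper*, meaning that the efficient option is always unique [6, Corollary 1]. Ties are common with discrete types, however, and their Example 1 shows that a single tie can turn a surplus into an arbitrarily large deficit. For this case they propose a search over the SE option rules [6, Corollary 2], whose number can be doubly exponential in the number of agents. The later extension to general type domains by Prasad, Balcan and Sandholm [11] also fixes the tie-breaking rule.

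Our main contribution is to remove this restriction. Let $B^*(v)$ be the least budget of any justified mechanism at the profile $v$. Let agent $i$ have $d_i$ types, and put $K=\sum_i(d_i-1)$. For finitely many options, we construct a justified mechanism $\mathcal M^\circ$ whose budget satisfies
$$
\max_v\big(B(v;\mathcal M^\circ)-B^*(v)\big)\le K\max_v\big(B(v;\mathcal M)-B^*(v)\big) \tag{1}
$$
against every justified mechanism $\mathcal M$, whatever its option rule. In particular, if some mechanism attains $B^*$ everywhere, then $\mathcal M^\circ$ does. Properness is thus replaced by the weakest possible hypothesis. Given the valuation tables, $B^*(v)$ and the outcome of $\mathcal M^\circ$ at $v$ are computed in polynomial time, without enumerating the profiles. The budget guarantee also holds for finite unions of convex sets of types, under the regularity assumptions of Definition 1.

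Section 3 defines the model, and Section 4 recalls the solution for a fixed option rule. Section 5 presents the mechanism and proves (1). It also shows that improving $K$ by more than a constant factor is NP-hard. Section 6 allows lotteries in finite environments and determines the fraction of the optimal saving over Vickrey–Clarke–Groves (VCG) mechanisms that can be guaranteed at all profiles at once.

## 2 Related work

**Optimal payments for a fixed option rule.** The description of incentive constraints by paths and cycles goes back to Rochet [12]. Kos and Messner [8] characterized the extremal transfers that implement a given rule on an arbitrary type space. On convex domains, every SE and DSIC mechanism is a VCG mechanism [4], and the best one is determined by the weakest types [9]. Ties are then irrelevant to the budget, as in the recent analysis of trading networks by Yenmez [13]. The works closest to ours are [6] and [11], which go beyond VCG on disconnected domains. Section 4 is their result in our notation, and we use it as a subroutine.

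**Optimizing the option rule.** Conitzer and Sandholm [1] showed that several deterministic mechanism design problems are NP-hard and that their randomized versions are linear programs. These programs have variables for every profile, so their size is exponential in the number of agents. Our mechanism inspects only the profiles that differ from the report in at most two coordinates.

**Shortest-path interdiction.** Khachiyan, Gurvich and Zhao [5] extended Dijkstra's algorithm to an adversary who blocks arcs at each vertex; see also Knuth [7]. Our subroutine MaxCharge adapts this idea, with tie-breaking as the adversary. It serves one target type at a time, and different targets may call for different ways of breaking the same tie. The main theorem concerns how to reconcile them.

## 3 Model

We use the terminology of [6], with more general type domains.

**Definition 1 (Environment).** An environment consists of agents $\mathcal N=\{1,\dots,n\}$, a topological space $\mathcal X$ of options, and for each agent a domain $\mathcal V_i$ of continuous types $v_i:\mathcal X\to\mathbb R$. Each $\mathcal V_i$ is the union of a finite family $\mathcal P_i$ of $d_i\ge1$ non-empty convex sets, called *pieces*. For a profile $v\in\mathcal V=\prod_i\mathcal V_i$, let
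$$
S(X;v)=\sum_i v_i(X),\qquad A(v)=\operatorname*{argmax}_{X\in\mathcal X}S(X;v),\qquad W(v)=\max_{X\in\mathcal X}S(X;v).
$$
We assume that each $A(v)$ is non-empty and compact, and that each $W(\cdot,v_{-i})$ is bounded below. We put $K=\sum_i(d_i-1)$. The environment is *finite* if $\mathcal X$ is finite and every piece is a single type.

With the discrete topology, this covers every environment of [6] in which the sets $A(v)$ are finite and non-empty, including all proper ones. For finite type domains, "piece" may be read as "type" throughout.

**Definition 2 (Justified mechanism).** A mechanism $\mathcal M=(\phi,\tau)$ has an option rule $\phi:\mathcal V\to\mathcal X$ and a rule $\tau:\mathcal V\to\mathbb R^n$ of payments to the agents. Its utilities are $u_i(v)=v_i(\phi(v))+\tau_i(v)$, and its budget is $B(v;\mathcal M)=\sum_i\tau_i(v)$. It is *justified* if the following hold for all $v\in\mathcal V$, $i\in\mathcal N$ and $s\in\mathcal V_i$:

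- SE: $\phi(v)\in A(v)$.
- DSIC: $u_i(v)\ge v_i(\phi(s,v_{-i}))+\tau_i(s,v_{-i})$.
- IR: $u_i(v)\ge0$.

**Definition 3 (Excess).** Let $B^*(v)$ be the infimum of $B(v;\mathcal M)$ over all justified mechanisms. The *excess* of a justified mechanism is $\Delta(v;\mathcal M)=B(v;\mathcal M)-B^*(v)$. The mechanism is *uniformly optimal* if its excess is zero at every profile.

## 4 Mechanisms with a fixed option rule

For an SE mechanism, define the *charge* of agent $i$ by $h_i(v)=W(v)-u_i(v)$. Then
$$
\tau_i(v)=\sum_{j\ne i}v_j(\phi(v))-h_i(v),\qquad B(v;\mathcal M)=(n-1)W(v)-\sum_i h_i(v). \tag{2}
$$
VCG mechanisms are those in which $h_i$ does not depend on $v_i$.

A *line* in direction $i$ is a set of profiles $\{(t,v_{-i}):t\in\mathcal V_i\}$. When a line is fixed, we drop $i$ and $v_{-i}$ and write $W(t)$, $A(t)$, $\phi(t)$ and $h(t)$. For a type $t$ and a piece $Q$, define
$$
r(t,X)=W(t)-S(X;t),\qquad r(Q,X)=\inf_{t\in Q}r(t,X),\qquad w(Q)=\inf_{t\in Q}W(t).
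$$
The welfare loss $r(Q,X)$ is non-negative and upper semicontinuous in $X$. Hence the maxima and minima over sets $A(v)$ in Section 5 are attained.

**Lemma 1 (cf. [4, 11]).** *An SE mechanism is justified if and only if, on every line, $h$ is constant on each piece and*
$$
h(Q)\le w(Q),\qquad h(Q)\le h(s)+r(Q,\phi(s)) \tag{3}
$$
*for all pieces $Q$ and types $s$.*

Given an SE rule $\phi$ and a line, let $c_\phi(P,Q)=\inf_{s\in P}r(Q,\phi(s))\ge0$. Define
$$
h^\phi(Q)=\min\Big\{w(P_0)+\sum_{a=1}^{l}c_\phi(P_{a-1},P_a)\;:\;l\ge0,\ P_0,\dots,P_l\in\mathcal P_i,\ P_l=Q\Big\}. \tag{4}
$$

**Lemma 2 (cf. [6, Theorem 4], [11, Theorem 4.6]).** *The charges (4) define a justified mechanism $\mathcal M[\phi]$. Every justified mechanism with option rule $\phi$ satisfies $h_i(v)\le h_i^\phi(v)$ for all $i$ and $v$.*

Appendix A proves both lemmas in the present setting.

## 5 Proposed mechanism

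Let $h_i^*(v)$ be the supremum of $h_i(v)$ over all justified mechanisms. By Lemmas 1 and 2, it equals $\sup_\phi h_i^\phi(v)$, it is constant on each piece of a line in direction $i$, and $h^*(Q)\le w(Q)$.

The charges $h^*$ need not be jointly feasible. We measure how far they violate (3) if the option $X\in A(v)$ is selected at $v$:
$$
\delta(v,X)=\max_{i\in\mathcal N}\ \max_{Q\in\mathcal P_i}\big(h^*(Q)-h^*(v_i)-r(Q,X)\big). \tag{5}
$$
The term for agent $i$ is evaluated on the line through $v$ in direction $i$. Taking $Q\ni v_i$ shows that $\delta(v,X)\ge0$.

The proposed mechanism $\mathcal M^\circ=\mathcal M[\phi^\circ]$ selects an efficient option of least violation. Since $h^*$ depends only on the environment, this choice can be made separately at each profile.

**Algorithm 1.** The proposed mechanism.

> **MaxCharge**$(i,v_{-i},T)$, for a piece $T\in\mathcal P_i$
> 1. Set $R=\{T\}$ and $D(T)=0$.
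> 2. While $R\ne\mathcal P_i$, define
> $$f_R(X)=\min_{Q\in R}\big(r(Q,X)+D(Q)\big),\qquad \kappa_R(P)=\inf_{s\in P}\ \max_{X\in A(s)}f_R(X).$$
> Choose $P\notin R$ with the least key $\kappa_R(P)$, set its label $D(P)=\kappa_R(P)$, and add it to $R$.
> 3. Return $\min_{P\in\mathcal P_i}(w(P)+D(P))$.
>
> **SelectOption**$(v)$
> 1. Obtain $h^*(Q)$ from MaxCharge$(i,v_{-i},Q)$ for all $i$ and $Q\in\mathcal P_i$.
> 2. Return $\phi^\circ(v)\in\operatorname{argmin}_{X\in A(v)}\delta(v,X)$, chosen by any fixed rule.
>
> **ComputePayments**$(v)$
> 1. Evaluate $\phi^\circ$ on the $n$ lines through $v$.
> 2. Return the payments (2) with the charges (4) for $\phi=\phi^\circ$.

### 5.1 Correctness

The rule $\phi^\circ$ is SE, so $\mathcal M^\circ$ is justified by Lemma 2. The next theorem verifies MaxCharge and identifies the minimum budget at a given profile.

**Theorem 1.** *MaxCharge$(i,v_{-i},T)$ returns $h^*(T)$. For each profile $v$, some justified mechanism attains $h_i^*(v)$ for all agents at once. Consequently,*
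$$
B^*(v)=(n-1)W(v)-\sum_i h_i^*(v),\qquad \Delta(v;\mathcal M)=\sum_i\big(h_i^*(v)-h_i(v)\big) \tag{6}
$$
*for every justified $\mathcal M$, and each term of the last sum is non-negative.*

*Proof.* Let $\eta$ be the returned value. We first check that the labels are assigned in non-decreasing order. The first label is zero, and all keys are non-negative. When $P$ joins $R$, we have $f_{R\cup\{P\}}\ge\min\{f_R,D(P)\}$ because $r\ge0$. Every remaining piece $P'$ therefore satisfies
$$
\kappa_{R\cup\{P\}}(P')\ge\min\{\kappa_R(P'),D(P)\}=D(P).
$$

*Upper bound.* Take a justified mechanism with option rule $\phi$ and charges $h$. We show that $h(T)\le h(P)+D(P)$, by induction in the order of labelling. This is trivial for $P=T$. Otherwise, let $R$ be the set labelled before $P$. For $s\in P$ and $Q\in R$, the induction hypothesis and (3) give
$$
h(T)\le h(Q)+D(Q)\le h(P)+r(Q,\phi(s))+D(Q).
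$$
Minimize over $Q$, use $\phi(s)\in A(s)$, and take the infimum over $s$. This yields $h(T)\le h(P)+\kappa_R(P)$, as required. Since $h(P)\le w(P)$ for every $P$, we conclude that $h(T)\le\eta$.

*Attainment.* Let $f=f_{\mathcal P_i}$, and for each type $s$ choose $X_s\in A(s)$ maximizing $f$. Let $\phi$ be any SE rule such that $\phi(s)=X_s$ for all $s\notin T$ on this line. We claim that
$$
f(\phi(s))\ge D(P)\qquad\text{whenever }s\in P. \tag{7}
$$

Suppose first that $s\in T$. Then $r(T,X)=0$ for all $X\in A(s)$, so $D(P)=0$ and (7) holds. Now suppose that $s\notin T$, and let $R$ be the set labelled before $P$. By the definition of the key, some $X\in A(s)$ has $f_R(X)\ge D(P)$. Every $Q\notin R$ has $D(Q)\ge D(P)$, so $f(X)\ge D(P)$ as well. As $f(X_s)\ge f(X)$, (7) follows.

By (7), $c_\phi(P,Q)\ge D(P)-D(Q)$ for all pieces $P$ and $Q$. Every path to $T$ in (4) thus has length at least $w(P_0)+D(P_0)\ge\eta$. Hence $h^\phi(T)=\eta=h^*(T)$.

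*All agents at once.* Given $v$, apply this construction on each of the $n$ lines through $v$, with a target piece containing $v_i$. The lines meet only at $v$, where nothing is prescribed. A single SE rule therefore meets all $n$ prescriptions, and (6) follows from (2). ∎

### 5.2 Optimality

Let $U(v)$ be the set of profiles that differ from $v$ in at most two coordinates. Our main theorem is a local form of (1).

**Theorem 2.** *In every environment of Definition 1, for every justified mechanism $\mathcal M$ and every profile $v$,*
$$
\Delta(v;\mathcal M^\circ)\le K\sup_{v'\in U(v)}\Delta(v';\mathcal M),
$$
*where the right side is read as zero if $K=0$.*

*Proof.* If $K=0$, each domain is a single piece, so (4) does not depend on $\phi$ and $\mathcal M^\circ$ has no excess. Otherwise, let $\varepsilon$ be the supremum, which we may assume finite. Let $\phi$ and $h$ be the option rule and charges of $\mathcal M$.

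*Step 1: small excess gives small violations.* Let $y$ be a profile that differs from $v$ in at most one coordinate. Every line through $y$ lies in $U(v)$. On the line in direction $j$, (6) and (3) give, for every piece $Q$,
$$
h^*(Q)-\varepsilon\le h(Q)\le h(y_j)+r(Q,\phi(y))\le h^*(y_j)+r(Q,\phi(y)).
$$
Thus $\delta(y,\phi(y))\le\varepsilon$. By the choice of $\phi^\circ$, also $\delta(y,\phi^\circ(y))\le\varepsilon$.

*Step 2: small violations give small excess.* Consider the line through $v$ in direction $i$. Step 1 applies to each of its profiles, so
$$
c_{\phi^\circ}(P,Q)\ge h^*(Q)-h^*(P)-\varepsilon\qquad\text{for all }P,Q\in\mathcal P_i.
$$
The costs in (4) are non-negative, so some shortest path has $l\le d_i-1$ arcs. Summing along it and using $w(P_0)\ge h^*(P_0)$, we obtain
$$
h^{\phi^\circ}(Q)\ge h^*(Q)-(d_i-1)\varepsilon.
$$
Take $Q\ni v_i$, sum over $i$, and apply (6). ∎

**Corollary 1.** *In every environment of Definition 1, the following are equivalent.*

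1. *Some justified mechanism is uniformly optimal.*
2. *Every profile $v$ has an option $X\in A(v)$ with $\delta(v,X)=0$.*
3. *$\mathcal M^\circ$ is uniformly optimal.*

*Proof.* Step 1 with $\varepsilon=0$ shows that 1 implies 2. Step 2 with $\varepsilon=0$ shows that 2 implies 3. Clearly 3 implies 1. ∎

Proper environments have only one SE rule, so they satisfy these conditions, and we recover [6, Corollary 1]. Whenever the conditions hold, $\mathcal M^\circ$ minimizes every non-decreasing function of the budgets. The search in [6, Corollary 2] is then unnecessary. Among improper environments, some satisfy the conditions and some do not.

**Example 1 (The improper environment of [6]).** Let $\alpha>0$, and let the options be $X_1,X_2,X_3$. One agent has the types $t=(\alpha,0,0)$ and $s=(-3\alpha,-2\alpha,0)$. The other has the single type $(0,0,-2\alpha)$. The only tie is $A(s)=\{X_2,X_3\}$.

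Here $h^*(t)=\alpha$ and $h^*(s)=-2\alpha$, while $r(t,X_2)=\alpha$ and $r(t,X_3)=3\alpha$. The violations of $X_2$ and $X_3$ are $2\alpha$ and $0$. So $\mathcal M^\circ$ selects $X_3$ and is uniformly optimal. Selecting $X_2$ gives excess $2\alpha$ at $t$. Arbitrary tie-breaking therefore does not satisfy (1) with any finite factor.

**Example 2 (No uniformly optimal mechanism).** Take one agent, options $X_1,\dots,X_k,Y_1,\dots,Y_k$, and types $s,t_1,\dots,t_k$. Type $s$ values every $X_l$ at $0$ and every $Y_l$ at $-1$. Type $t_j$ has value $1$ for $Y_j$ and for every $X_l$ with $l\ne j$, and value $0$ for the other options.

If $\phi(s)=X_j$ and $\phi(t_l)=Y_l$ for all $l$, then every arc into $t_j$ from another type costs $1$. Hence $h^*(t_j)=W(t_j)=1$. If instead $\phi(s)\ne X_j$, then (3) gives $h(t_j)\le h(s)\le0$. For $k\ge2$, no mechanism is uniformly optimal.

### 5.3 Computational complexity

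**Theorem 3.** *Let $\mathcal X$ consist of $m$ explicitly listed options, and put $d=\max_i d_i$.*

1. *In a finite environment given by its valuation tables, let $k=\max_v|A(v)|$. Then $B^*(v)$ is computed with $O(nd(m+dk))$ arithmetic operations. The option and payments of $\mathcal M^\circ$ at $v$ are computed with $O(n^2d^3(m+dk))$ operations. For rational data, these are polynomial-time algorithms.*
2. *If the pieces are rational polytopes given by inequalities, then $B^*(v)$ and $\phi^\circ(v)$ are computed in polynomial time for rational $v$. So are the payments, provided that a uniformly optimal mechanism exists.*

*Proof.* For the first claim, tabulating $W$, $A$ and $r$ on all lines through $v$ takes $O(ndm)$ operations. MaxCharge has fewer than $d$ rounds. Each round updates $f_R$ in $O(m)$ operations and the keys in $O(dk)$.

Formula (6) needs $n$ calls of MaxCharge, and SelectOption needs at most $nd$. ComputePayments calls SelectOption at most $nd$ times. It then runs Dijkstra's algorithm [2] on $n$ graphs with $O(d)$ vertices. Each label is a sum of fewer than $d$ values of $r$, so all numbers have polynomial size.

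For the second claim, $w(Q)$ and $r(Q,X)$ are minima of a maximum of $m$ affine functions over a polytope. They are therefore values of linear programs. The key $\kappa_R(P)$ is the least $f_R(Y)$ over the options $Y$ for which some $s\in P$ satisfies
$$
S(Y;s)>S(X;s)\qquad\text{for all }X\text{ with }f_R(X)>f_R(Y).
$$
Indeed, such an $s$ has $\max_{X\in A(s)}f_R(X)\le f_R(Y)$. Conversely, any $s$ satisfies the condition when $Y$ maximizes $f_R$ on $A(s)$. Linear programming decides the condition for each $Y$.

Labels are again sums of fewer than $d$ values of $r$, so MaxCharge runs in polynomial time. If a uniformly optimal mechanism exists, the charges of $\mathcal M^\circ$ equal $h^*$ by Corollary 1, and (2) gives the payments. ∎

The next theorem shows that the factor $K$ cannot be improved substantially in polynomial time. Its proof is in Appendix A.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every fixed $n\ge2$, given a finite environment with $n$ agents, integer values and $c_0K>1$, it is NP-hard to distinguish between two cases:*

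- *some justified mechanism has $\max_v\Delta(v;\mathcal M)\le2$;*
- *every justified mechanism has $\max_v\Delta(v;\mathcal M)>2c_0K$.*

*Hence, unless P = NP, no deterministic polynomial-time justified mechanism for finite $n$-agent environments satisfies (1) with $c_0K$ in place of $K$.*

By contrast, for fixed $n$, Corollary 1 and Theorem 3 decide in polynomial time whether excess zero is achievable in a finite environment.

## 6 Breaking ties by lotteries

Fix a finite environment with rational values and $K\ge1$, and let $k=\max_v|A(v)|$. The best justified VCG mechanism has the charges $h^b=\min_tW(t)$ on each line [6, Theorem 2]. Denote its budget by $B^b(v)$. In Example 2, a saving of $1$ over $B^b$ is possible at any given $t_j$. Yet for $k\ge2$, every deterministic mechanism saves nothing at some $t_j$.

Lotteries avoid this. The *lottery extension* has the probability distributions on $\mathcal X$ as its options, with types extended by expectation. It is an environment in the sense of Definition 1, with the same $W$. Its efficient options are the lotteries on $A(v)$, and DSIC and IR refer to expected utility. Write $\bar h^*$ and $\bar B^*\le B^*$ for its optimal charges and budgets.

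**Theorem 5.** *The lottery extension has a polynomial-time justified mechanism $\bar{\mathcal M}$ such that*
$$
B^b(v)-B(v;\bar{\mathcal M})\ge\frac{B^b(v)-\bar B^*(v)}{\min\{k,K\}}\qquad\text{for all }v.
$$
*It is uniformly optimal in the lottery extension whenever some mechanism is. For each value of $\min\{k,K\}$, there is an environment in which no mechanism achieves a larger fraction at all profiles.*

*Proof.* At $v$, choose a lottery $x$ on $A(v)$ and a number $\rho\in[0,1]$ to maximize $\rho$ subject to
$$
r(t,x)\ge\rho\big(\bar h^*(t)-\bar h^*(v_i)\big)\qquad\text{for all }i\text{ and }t\in\mathcal V_i. \tag{8}
$$
Each constraint refers to the line through $v$ in direction $i$. Call the solution $\bar\phi(v),\rho(v)$, and let $\bar{\mathcal M}=\mathcal M[\bar\phi]$.

There are $K$ pairs $(i,t)$ with $t\ne v_i$. For each, Theorem 1 gives a justified mechanism that attains $\bar h^*(t)$. By (3), its lottery $x^{i,t}$ at $v$ satisfies
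$$
r(t,x^{i,t})\ge\bar h^*(t)-\bar h^*(v_i).
$$
Now $r(t,\cdot)$ is linear and non-negative. The average of these $K$ lotteries therefore has $r(t,x)\ge r(t,x^{i,t})/K$. The uniform lottery on $A(v)$ has $r(t,x)\ge r(t,x^{i,t})/k$. Thus $\rho_0:=\min_v\rho(v)\ge1/\min\{k,K\}$.

Since $r\ge0$, each $\bar\phi(v)$ satisfies (8) with $\rho_0$. The charges $\rho_0\bar h^*+(1-\rho_0)h^b$ then satisfy (3) for $\bar\phi$. By Lemma 2, the charges of $\bar{\mathcal M}$ are at least as large, and (2) gives the claimed inequality. If a uniformly optimal mechanism exists, Corollary 1 gives $\rho_0=1$.

For the running time, scale all values to integers. Each key in MaxCharge is now the value of a linear program with an integer matrix, in which earlier labels occur only on the right-hand side. By Cramer's rule, each round multiplies a common denominator of the labels by one subdeterminant of polynomial bit length. The labels are at most the largest value of $r$, so their sizes stay polynomial. The problem (8) is also a linear program, and the number of calls is as in Theorem 3.

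For tightness, use Example 2. There $K=k$, every type has $k$ efficient options, $h^b=0$, and $\bar h^*(t_j)=1$. If the lottery at $s$ selects $X_j$ with probability $x_j$, then (3) gives $h(t_j)\le x_j$. Some $j$ has $x_j\le1/k$. ∎

## 7 Conclusion

In explicitly given finite environments, one polynomial-time mechanism attains the minimum budget at all profiles whenever this is possible. Otherwise it approximates the least worst-case excess within the factor $K$, which is optimal up to a constant for deterministic mechanisms unless P = NP.

Three questions are not settled here. We do not minimize the expected budget under a prior when no uniformly optimal mechanism exists. In that same case, we do not know whether the payments of $\mathcal M^\circ$ can be computed in polynomial time for polytopal pieces. Finally, our running times require a list of the options, so succinctly described option sets need further work.

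## Appendix A. Proofs

### A.1 Fixed option rules

*Proof of Lemma 1.* Fix a line. By (2), type $t$ obtains the utility $S(\phi(s);t)-h(s)$ from reporting $s$. So IR and DSIC say exactly that
$$
h(t)\le W(t),\qquad h(t)\le h(s)+r(t,\phi(s))\qquad\text{for all }s,t. \tag{9}
$$
If $h$ is constant on each piece, (9) is equivalent to (3). It remains to derive this constancy from (9), which is Holmström's argument.

Let $s$ and $t$ lie in one piece. For an integer $J\ge1$ and $0\le a\le J$, put $z=t-s$, $s_a=s+az/J$ and $X_a=\phi(s_a)$. Then
$$
h(s_{a+1})-h(s_a)\le r(s_{a+1},X_a)+r(s_a,X_{a+1})=\frac{z(X_{a+1})-z(X_a)}{J}.
$$
Summing gives $h(t)-h(s)\le(z(\phi(t))-z(\phi(s)))/J$. Let $J\to\infty$, and then exchange $s$ and $t$. ∎

*Proof of Lemma 2.* If two pieces share a type, the costs between them are zero in both directions. Thus (4) assigns a well-defined charge to each type. The path with $l=0$ gives the first inequality of (3), and appending an arc gives the second. For any $h$ satisfying (3), summing along a path shows that $h(Q)$ is at most its length. ∎

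### A.2 Hardness

We first show that a family of path problems on a grid can be realized as an environment.

**Definition 4 (Layout).** A *layout* on the grid $\{0,\dots,d-1\}^n$, with $d\ge2$, consists of the following data.

- A set of *active* axis-parallel lines, with at least one in each direction. All fixed coordinates of an active line are non-zero. Its point with free coordinate $0$ is its *root*, and its other points are linearly ordered.
- A non-empty finite set of *choices* at each point that lies on an active line. A root has one choice.
- For each choice at a non-root point $y$, and each active line through $y$, a set of arcs from $y$ to distinct later points of that line. The arcs have weights in $\{-1,0,1\}$.

An *assignment* fixes a choice at each of these points. We require that, for each active line, some assignment creates no arc of positive weight on that line.

Given an assignment, let $e_\ell(t)\ge0$ be the largest weight of a directed path on $\ell$ ending at $t$. The path with no arcs is allowed.

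**Lemma 3.** *From a layout one can construct a finite environment with integer values whose profiles are the grid points, in time polynomial in $d^n$ and the number of choices. Its SE rules $\phi$ correspond bijectively to the assignments, and*
$$
\Delta(v;\mathcal M[\phi])=\sum_{\text{active }\ell\ni v}e_\ell(v).
$$

*Proof.* Call a point *special* if it lies on an active line. Put $L=3d$. On an active line $\ell$, let $H_\ell$ take the values $3,6,\dots,3(d-1)$ on the non-root points, in their order.

Create a default option $O$, and one option for each choice at each special point. Let $X$ be a choice at $y$. For an agent $i$ and $a\in\{0,\dots,d-1\}$, let $\ell$ be the line through $y$ in direction $i$, and let $t=(a,y_{-i})$. Define
$$
\pi_{X,i}(a)=
\begin{cases}
0 & \text{if }t=y,\\
H_\ell(t) & \text{if }t\ne y\text{ and }\ell\text{ is active with root }y,\\
H_\ell(t)-H_\ell(y)-g & \text{if }X\text{ creates an arc }y\to t\text{ of weight }g,\\
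L & \text{otherwise.}
\end{cases}
$$
Note that $\pi_{X,i}(a)\ge2$ for $a\ne y_i$. Let $b(0)=0$, and let $b(a)=L$ for $a\ne0$. Type $a$ of agent $i$ values $O$ at $b(a)$ and values $X$ at
$$
b(a)+\mathbf 1[i=1]-\pi_{X,i}(a).
$$
These types are distinct. Indeed, an active line in direction $i$ contains a point with $i$-th coordinate $a$. For a choice $X$ at that point, the value of $X$ minus the value of $O$ is uniquely maximized by type $a$.

For a choice $X$ at $y$, the difference $S(X;v)-S(O;v)$ equals $1$ if $v=y$ and is at most $-1$ otherwise. Hence $A(v)$ is the set of choices at $v$ if $v$ is special, and $\{O\}$ if it is not. This gives the bijection. For a point $t$ on the line through $y$ in direction $i$, it also gives
$$
r(t,X)=\pi_{X,i}(t_i)-\mathbf 1[t\text{ is not special}].
$$

On an inactive line, these losses do not depend on the choice at $y$. So $h^\phi=h^*$ on that line for every $\phi$.

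On an active line $\ell$, all points are special. The welfare is some $W_0$ at the root and $W_0+L$ elsewhere, and the charge at the root is $W_0$. For any other point $t$, the direct path from the root in (4) has length $W_0+H_\ell(t)<W_0+L$. A shortest path to $t$ therefore starts at the root and uses no arc of cost $L$. After its first arc, it follows arcs of the layout. The costs telescope, giving
$$
h^\phi(t)=W_0+H_\ell(t)-e_\ell(t).
$$
Some assignment makes $e_\ell$ identically zero, so $h^*(t)=W_0+H_\ell(t)$. Now apply (6). ∎

*Proof of Theorem 4.* We use the following result of Feige [3, Section 2.1]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment falsifies at least a $\gamma$ fraction of the clauses.

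Let the formula have $q$ clauses. By taking disjoint copies, we may assume that $q$ exceeds any fixed constant. We build a layout that tests the formula in $q$ rounds, so that failures accumulate along lines.

**The layout for two agents.** Put $d=17q+3$. The active lines are the rows $1,\dots,q$, one for each clause, and the columns $1,\dots,16q$. On each active line, the points with free coordinate $16q+1,\dots,17q+1$ are its *hubs* $z_1,\dots,z_{q+1}$. The point with free coordinate $17q+2$ is its *terminal*. Hubs and terminals lie on only one active line.

For each round $j\in\{1,\dots,q\}$ and variable $x$, select an active column $\beta_j(x)$. An occurrence of $x$ in clause $a$ is represented in round $j$ by the *cell* $(a,\beta_j(x))$. We require that $\beta_j$ is injective and that cells of different rounds are distinct.

A greedy selection, round by round, meets these requirements. Injectivity excludes fewer than $q$ columns for $x$. Each of the five rows containing $x$ has at most $3(q-1)$ cells from earlier rounds. In total, fewer than $16q$ columns are excluded.

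Each active line has one *test* per round. A test is a family of sets of cells, called its alternatives:

- For a row, the alternatives are the three singletons of its cells in that round.
- For the column $\beta_j(x)$ in round $j$, they are the set of cells of the positive occurrences of $x$ and the set of cells of the negative occurrences.
- For a column unused in the round, the only alternative is the empty set.

The choices and arcs are as follows.

- A cell is *given* either to its row or to its column. If it belongs to round $j$, it sends an arc to $z_{j+1}$ on each of these two lines. The weight is $0$ on the line to which it is given, and $1$ on the other.
- The hub $z_j$, for $j\le q$, chooses an alternative of its line's test in round $j$. It sends arcs of weight $0$ to the cells of that alternative and to $z_{j+1}$.
- The hub $z_{q+1}$ has one choice, which sends an arc of weight $-1$ to the terminal.
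- All other points on active lines have one choice and send no arcs.

Order each line by listing its unused points, then $z_1$, the cells of round 1, $z_2$, and so on, with the terminal last. All arcs then go forward. Giving all cells of a line to that line leaves no positive arc on it, so this is a layout.

Say that a test *passes* if all cells of some alternative are given to its line.

**Satisfiable formulas.** Fix a satisfying truth assignment, and give a cell to its row exactly when its literal is true. Every test passes. Let each hub choose an alternative that witnesses this.

On any line, a cell that is not given to the line now has no incoming arc. An arc of weight $1$ can therefore only be the first arc of a path. Hence $e_\ell\le1$ everywhere, and $e_\ell=0$ at the terminal.

**Formulas far from satisfiable.** Take any assignment of choices, and fix a round. Declare $x$ true exactly when one of its positive cells in this round is given to its row. If the column test of $x$ passes, then every cell of $x$ that is given to its row represents a true literal. So for each falsified clause, either its row test fails or the column test of one of its variables fails. A variable occurs in five clauses, so at least $\gamma q/5$ tests fail in the round.

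If a line's test fails in round $j$, then the alternative chosen by $z_j$ contains a cell that is not given to the line. This yields a path of weight $1$ from $z_j$ to $z_{j+1}$. In every other round, the direct arc has weight $0$. Thus $e_\ell$ at the terminal is at least the number of failed tests on $\ell$ minus one. For $q\ge170/\gamma$, its average over the $17q$ terminals is at least
$$
\frac{\gamma q^2/5}{17q}-1\ge\frac{\gamma q}{170}. \tag{10}
$$

**The layout for $n$ agents.** Let $n=2p$, and regard a grid point as a $p$-tuple of points of the plane above. For each of the $p$ positions, and each way of placing terminals in the other $p-1$ positions, put a copy of the planar layout in the remaining position.

A tuple of terminals belongs to $p$ copies. It has one choice and sends no arcs. Every other point belongs to at most one copy. The copies therefore form a layout, and their choices are independent. For fixed $n$, Lemma 3 turns this layout into an environment in polynomial time, with
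$$
K=2p(17q+2)\le38pq.
$$
For odd $n$, add an agent whose only type is zero. This changes neither $K$ nor the excess of any $\mathcal M[\phi]$.

If the formula is satisfiable, use the assignment above in every copy. Tuples of terminals have excess zero. Every other point lies on at most two active lines, so its excess is at most $2$.

In the other case, apply (10) to every copy. For each SE rule $\phi$, the average excess of $\mathcal M[\phi]$ over the tuples of terminals is at least
$$
\frac{p\gamma q}{170}\ge\frac{\gamma K}{6460}.
$$
By Lemma 2, the same bound holds for every justified mechanism. This proves the gap with $c_0=\gamma/13000$, and $c_0K>1$ for large $q$.

Finally, suppose that a deterministic polynomial-time justified mechanism satisfied (1) with the factor $c_0K$. For fixed $n$, we could run it on all profiles and compute its maximum excess by Theorem 3. That excess would be at most $2c_0K$ in the first case and larger in the second, which would give P = NP. ∎
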